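\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tf}{\widetilde f}
\newcommand{\tF}{\widetilde F}
\newcommand{\tG}{\widetilde G}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}

\title{Physical blowups in a mean-field neural network\\ via a single contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Papadopoulos and Taillefumier continue the delayed Poissonian mean-field model of a neural network through its blowups by solving a fixed-point equation for a time change. Their main result is that this equation has a unique global solution, which is the limit of dynamics whose interactions pass through a buffer. We give a short proof. The spikes that have left a rate-limited buffer cannot be concentrated in the recent past, however singular the firing rate is. This makes the fixed-point map a contraction on every bounded interval, uniformly in the buffer parameter $\delta$, and removes the need for a priori flux bounds, continuation and compactness. The proof requires no condition on the initial density at the threshold and gives convergence at rate $O(\delta)$. Like the original proof, it uses that the reset rate inherited from the initial history is locally bounded. We show by an example that uniqueness can fail without this property.
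\end{abstract}

\section{Introduction}

\subsection{Background}

In a large excitatory network of integrate-and-fire neurons, one spike can set off an avalanche involving a positive fraction of the population. In the mean-field description this appears as a blowup of the firing rate \cite{CCP}, and a rule is needed to continue the dynamics. For constant noise, such rules have been studied probabilistically \cite{DIRT,HLS} and from the PDE side \cite{DPSZ,DTXZ}. When the noise grows with the firing rate, the accumulated variance can serve as a clock that stretches each avalanche into an interval. This was found independently by Taillefumier and Whitman \cite{TW} (see also \cite{ST}) and by Dou and Zhou \cite{DZ}, with different rules for ending a blowup.

Papadopoulos and Taillefumier \cite{PT} study the rule of \cite{TW} for the delayed Poissonian mean-field (dPMF) model with general coefficients and distributed refractory periods. Their Theorem~1.3 states that the rule defines a unique global dynamics. Their Theorem~1.6 states that this dynamics is physical, meaning that it is the limit of regularized dynamics in which interactions may be postponed but are never lost.

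\subsection{Motivation}

The proof in \cite{PT}, the only one we know, has four parts. Volterra equations and Gr\"onwall arguments give estimates on first-passage laws and an a priori bound on the flux. These yield a contraction for short times, which is iterated within a class of initial conditions designed to allow restarts during a blowup. The buffer is then analyzed as a switching system. Finally, the buffer is removed by compactness. Our purpose is to obtain both theorems from one estimate instead.

\subsection{Results}

Fix $\lambda_1,\lambda_2,\nu_1,\nu_2,\Lambda,\epsilon>0$ and a smooth probability density $p_\epsilon$ supported in $[\epsilon,\infty)$, with distribution function $P_\epsilon$. We first recall the model of \cite{PT}.

\begin{definition}\label{def:model}
The density $p$ of active neurons, the firing rate $f\ge0$ and the interaction rate $\tf\ge0$ satisfy, for $t,x>0$,
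\begin{equation}\label{eq:MV}
\begin{gathered}
\partial_tp=(\nu_1+\lambda_1\tf)\,\partial_xp+\tfrac12(\nu_2+\lambda_2\tf)\,\partial_x^2p+(f*p_\epsilon)\,\delta_\Lambda,\\
p(t,0)=0,\qquad \partial_t\int_0^\infty p\,\dd x=f*p_\epsilon-f .
\end{gathered}
\end{equation}
In the \emph{dPMF problem}, $\tf=f$. In the \emph{$\delta$-buffered problem}, $\delta>0$, the rate $f$ is locally integrable on $\RR^+$ and, almost everywhere,
\begin{equation}\label{eq:buffer}
\tf=(1-B)f+B/\delta,\qquad B=\mathbf 1_{\{f>1/\delta\}\cup\{E>0\}},\qquad E'=B\,(f-1/\delta),
\end{equation}
where $E$ is locally absolutely continuous and $E(0)=0$.
\end{definition}

\begin{definition}\label{def:init}
An \emph{initial condition} consists of nonnegative measures $p_0=p(0,\cdot)$ on $(0,\infty)$ and $f_0=f|_{(-\infty,0]}$ such that
\begin{equation}\label{eq:norm}
p_0((0,\infty))+R_0(\infty)=1,\qquad\text{where}\quad
R_0(t)=\int\big(P_\epsilon(t-s)-P_\epsilon(-s)\big)f_0(\dd s).
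\end{equation}
It is \emph{admissible} if the inherited reset rate $R_0'=f_0*p_\epsilon$ is locally bounded on $\RR^+$, so that $R_0$ is locally Lipschitz.
\end{definition}

Admissibility holds, for instance, if $f_0$ has a bounded density, or if $f_0$ is locally finite and $p_\epsilon$ has compact support. The proof in \cite{PT} also relies on it. There $R_0$ is, up to an additive constant, the function $F_{0,\epsilon}$, which is taken to be smooth because $p_\epsilon$ is, and the supremum of its derivative enters the contraction constant \cite[Section~3.4, term $I_3$]{PT}. We state the property explicitly because it can fail for a $C^\infty$ density with an irregular tail, and uniqueness can then fail too (Proposition~\ref{prop:example}). We do not need the other conditions of \cite{PT}, namely the nonexplosion condition on $p_0$, the growth bound on $f_0$ and the moments of $p_\epsilon$.

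Let $\cI$ be the set of nondecreasing, $(1/\nu_2)$-Lipschitz functions on $\RR^+$ that vanish at $0$. As in \cite[Section~3.2]{PT}, linear equations with measure data are solved in the sense of Duhamel's formula, recalled in \eqref{eq:Duhamel}.

\begin{theorem}\label{th:main}
Set $c=\nu_1-\lambda_1\nu_2/\lambda_2$. For every admissible initial condition, the system
\begin{subequations}\label{eq:system}
\begin{gather}
\partial_\sigma q=M'\,\partial_xq+\tfrac12\partial_x^2q+R'\,\delta_\Lambda,\qquad q(\sigma,0)=0,\qquad q(0,\cdot)=p_0,\label{eq:q}\\
M(\sigma)=c\,\Psi(\sigma)+\frac{\lambda_1}{\lambda_2}\sigma,\qquad G(\sigma)=\frac12\int_0^\sigma\partial_xq(\tau,0)\,\dd\tau,\label{eq:MG}\\
R(\sigma)=R_0(\Psi(\sigma))+\int_0^\sigma P_\epsilon\big(\Psi(\sigma)-\Psi(\tau)\big)\,\dd G(\tau),\label{eq:R}\\
\Psi(\sigma)=\frac1{\nu_2}\sup_{0\le\tau\le\sigma}\big(\tau-\lambda_2G(\tau)\big)\label{eq:Psi}
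\end{gather}
\end{subequations}
has a unique global solution $(q,\Psi)$ with $\Psi\in\cI$. The inverse $\Phi(t)=\inf\{\sigma:\Psi(\sigma)>t\}$ is finite for all $t\ge0$. The function $F=G\circ\Phi$ satisfies $\Phi(t)=\nu_2t+\lambda_2F(t)$ and has jumps of size at most one. On every interval where $F$ is absolutely continuous, $p(t,x)=q(\Phi(t),x)$ and $f=\dd F/\dd t$ solve the dPMF equations.
\end{theorem}

\begin{theorem}\label{th:limit}
For every admissible initial condition and every $\delta>0$, the $\delta$-buffered problem has a unique global solution. Let $\Psi_\delta$ be the inverse of its time change $t\mapsto\nu_2t+\lambda_2\int_0^t\tf$. For every $S>0$ there is a constant $C_S$, independent of $\delta$, such that
\[
\sup_{0\le\sigma\le S}|\Psi_\delta(\sigma)-\Psi(\sigma)|\le C_S\,\delta .
\]
\end{theorem}

\begin{remark}
System \eqref{eq:system} is that of \cite[Theorem~1.3]{PT}, where the source is written as the derivative of
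\[
G_\epsilon(\sigma)=\int_0^\infty G(\sigma-\eta)\,\dd_\eta P_\epsilon\big(\Psi(\sigma)-\Psi(\sigma-\eta)\big).
\]
Here, at negative times, $\Psi$ is the inverse of $\nu_2t+\lambda_2F_0(t)$ and $G=F_0\circ\Psi$, with $F_0(t)=-f_0((t,0])$. Integration by parts turns the contribution of $\eta\le\sigma$ into the integral in \eqref{eq:R}. By substitution and Fubini's theorem, the contribution of $\eta>\sigma$ is $R_0(\Psi(\sigma))-R_0(\infty)$. Hence $R=G_\epsilon-G_\epsilon(0)$.
\end{remark}

\subsection{Methodology and innovation}

We keep from \cite{TW,PT} the time change, the renewal representation and the fixed-point maps. To compare two clocks, we drive two particles by the same Brownian motion, following Hambly, Ledger and S{\o}jmark \cite[Proposition~3.1]{HLS}. This bounds the difference of the cumulative fluxes at time $\sigma$ by an integral of $(\sigma-\tau)^{-1/2}$ against $\dd G(\tau)$. In \cite{HLS} that integral is controlled through a bound on $G'$.

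The new step is to stop the integral early. The clock depends only on the output $\tG$ of a queue with input $G$ and service rate $\gamma\le1/\lambda_2$. Serve the spikes in order of arrival. Those served by time $\sigma$ are the ones emitted before the time $s$ at which $G(s)=\tG(\sigma)$. Among them, a mass of at most $\gamma(\sigma-\tau)$ was emitted after $\tau$. So on $[0,s]$ we may replace $\dd G$ by $\gamma\,\dd\tau$ in the integral, without knowing anything about $G'$.

The other tools are classical: Skorokhod's reflection lemma \cite{Sko}, its reading as a rate limiter \cite{LT}, and Bielecki's weighted norm \cite{Bie}.

\subsection{Structure of the manuscript}

Section~\ref{sec:TC} establishes the contraction and Theorem~\ref{th:main}. Section~\ref{sec:buff} deduces Theorem~\ref{th:limit}. Section~\ref{sec:comp}, which neither proof uses, shows that admissibility cannot be dropped. Section~\ref{sec:proofs} proves two elementary first-passage lemmas.

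\section{Global solutions via time change}\label{sec:TC}

In this section, we solve the linear problem for a given clock, write the equation for the clock in terms of a rate limiter, and show that it defines a contraction. Admissibility is used only at the end, in the proof of Theorem~\ref{th:main}.

\subsection{The problem for a given clock}

Fix $\Psi\in\cI$. Then $M'$ lies between $\lambda_1/\lambda_2$ and $\nu_1/\nu_2$, so $M$ is increasing and $\bar\mu$-Lipschitz, where $\bar\mu$ is the larger of these two numbers. Given a Brownian motion $W$, a particle started from $x>0$ at time $r$ is described by
\[
Y_\sigma=x+W_\sigma-W_r-M(\sigma)+M(r),\qquad T=\inf\{\sigma\ge r:Y_\sigma=0\},\qquad H(\sigma,r,x)=\mathbb P[T\le\sigma].
\]
Like \cite{PT}, we use the following fact about the linear heat equation, valid whenever $M$ is locally H\"older with exponent above $1/2$ \cite[Theorem~1]{Lee}. The law of $Y_\sigma$ on $\{T>\sigma\}$ has a continuous density $\kappa(\sigma,y;r,x)$, which is the Green function of $\partial_\sigma=M'\partial_y+\frac12\partial_y^2$ with zero boundary value at $y=0$. Moreover, $T$ has density $h(\sigma,r,x)=\frac12\partial_y\kappa(\sigma,0;r,x)$. We set these kernels to zero for $\sigma\le r$.

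For a continuous nondecreasing $R$ with $R(0)=0$, the solution of \eqref{eq:q} is
\begin{equation}\label{eq:Duhamel}
q(\sigma,y)=\int\kappa(\sigma,y;r,x)\,m(\dd r,\dd x),\qquad m=\delta_0\otimes p_0+\dd R\otimes\delta_\Lambda .
\end{equation}
The next lemma, proved in Section~\ref{sec:proofs}, says that its cumulative flux is the absorbed mass.

\begin{lemma}\label{lem:flux}
The function \eqref{eq:Duhamel} vanishes at $y=0$ and has a locally integrable flux, with
\begin{equation}\label{eq:G}
G(\sigma)=\int H(\sigma,r,x)\,m(\dd r,\dd x)=p_0((0,\infty))+R(\sigma)-\int_0^\infty q(\sigma,y)\,\dd y .
\end{equation}
\end{lemma}

\begin{proposition}\label{prop:linear}
For $\Psi\in\cI$, equations \eqref{eq:q}--\eqref{eq:R} have a unique solution $q[\Psi]$, $G[\Psi]$, $R[\Psi]$. Its restriction to $[0,S]$ depends only on that of $\Psi$. The functions $G$ and $R$ are continuous and nondecreasing, and for $\tau\le\sigma$,
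\begin{equation}\label{eq:mass}
G(\sigma)-G(\tau)\le1\quad\text{if }\Psi(\sigma)-\Psi(\tau)\le\epsilon,\qquad\qquad G(\sigma)\le1+\Psi(\sigma)/\epsilon .
\end{equation}
\end{proposition}

\begin{proof}
The integrand in \eqref{eq:R} vanishes when $\sigma-\tau\le\nu_2\epsilon$. Thus $G$ on $[0,n\nu_2\epsilon]$ determines $R$ on $[0,(n+1)\nu_2\epsilon]$, and then $q$ and $G$ on that interval. Each step preserves continuity and monotonicity, so induction on $n\ge0$ gives everything except \eqref{eq:mass}.

If $\Psi(\sigma)-\Psi(\tau)\le\epsilon$, then \eqref{eq:R} gives $R(\sigma)\le R_0(\infty)+G(\tau)$. By \eqref{eq:G} and \eqref{eq:norm}, $G(\sigma)\le1+G(\tau)$. The second bound follows by cutting $[0,\sigma]$ into at most $1+\Psi(\sigma)/\epsilon$ such intervals.
\end{proof}

\subsection{The fixed-point equation as a rate limiter}

For $\gamma>0$ and a continuous nondecreasing $G$ with $G(0)=0$, define
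\begin{equation}\label{eq:B}
\cB_\gamma G(\sigma)=\inf_{0\le\tau\le\sigma}\big(G(\tau)+\gamma(\sigma-\tau)\big).
\end{equation}
The following is a form of Skorokhod's lemma.

\begin{lemma}\label{lem:Sko}
The function $\cB_\gamma G$ is nondecreasing and $\gamma$-Lipschitz. It is the only continuous $\tG\le G$ with $\tG(0)=0$ such that $\gamma\sigma-\tG(\sigma)$ is nondecreasing and is constant on each interval where $\tG<G$.
\end{lemma}

\begin{proof}
Monotonicity follows from $\cB_\gamma G(\sigma)=\inf_{u\ge0}\big(G((\sigma-u)_+)+\gamma u\big)$. The other properties follow from $\gamma\sigma-\cB_\gamma G(\sigma)=\sup_{\tau\le\sigma}(\gamma\tau-G(\tau))$. Conversely, any $\tG$ as in the statement satisfies $\tG(\sigma)\le\tG(\tau)+\gamma(\sigma-\tau)\le G(\tau)+\gamma(\sigma-\tau)$ for $\tau\le\sigma$, with equality at the last $\tau\le\sigma$ where $\tG(\tau)=G(\tau)$.
\end{proof}

For $\delta\ge0$, set $\gamma=1/(\lambda_2+\nu_2\delta)$ and
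\begin{equation}\label{eq:map}
\cG_\delta[\Psi](\sigma)=\frac{\sigma-\lambda_2\,\cB_\gamma G[\Psi](\sigma)}{\nu_2}
=\sup_{0\le\tau\le\sigma}\Big(\frac{\tau-\lambda_2G[\Psi](\tau)}{\nu_2}+\delta\gamma(\sigma-\tau)\Big).
\end{equation}
By Lemma~\ref{lem:Sko}, the slopes of $\cG_\delta[\Psi]$ lie in $[\delta\gamma,1/\nu_2]$, so $\cG_\delta$ maps $\cI$ into itself. System \eqref{eq:system} amounts to $\Psi=\cG_0[\Psi]$.

\subsection{Contraction on an arbitrary interval}

Fix $S>0$, and for $\theta\ge1$ let
\[
\|u\|=\sup_{0\le\sigma\le S}e^{-\theta\sigma}|u(\sigma)| .
\]
In this subsection, $C$ denotes constants that depend only on $S$, the model parameters and $p_\epsilon$. In particular, they do not depend on $\theta$, $\delta$ or the clocks. The resets are handled by the next lemma. It also appears in \cite{PT}; we give a direct proof in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:Lip}
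For $\Psi\in\cI$ and $\sigma\le S$, the function $r\mapsto H(\sigma,r,\Lambda)$ is $C$-Lipschitz on $[0,\sigma]$.
\end{lemma}

\begin{proposition}\label{prop:contract}
There is a constant $C$ such that, for all $\theta\ge C$, $\delta\ge0$ and $\Psi_a,\Psi_b\in\cI$,
\[
\big\|\cG_\delta[\Psi_a]-\cG_\delta[\Psi_b]\big\|\le\frac{C\beta}{\sqrt\theta},\qquad\text{where}\quad
\beta=\|\Psi_a-\Psi_b\|+\|R_0\circ\Psi_a-R_0\circ\Psi_b\| .
\]
\end{proposition}

\begin{proof}
The indices $a,b$ indicate the clock. Set $\varrho=\|R_a-R_b\|$, which is finite. By \eqref{eq:mass}, $G_a(S)$ and $G_b(S)$ are at most $C$.

\smallskip
$(i)$ \emph{Comparison at two different times.} We claim that for $0\le s\le\sigma\le S$,
\begin{equation}\label{eq:key}
G_b(s)-G_a(\sigma)\le C\beta\int_0^s\frac{e^{\theta\tau}}{\sqrt{\sigma-\tau}}\,\dd G_b(\tau)+\frac{C\varrho}{\theta}\,e^{\theta\sigma}.
\end{equation}
Start $Y^a$ and $Y^b$ from the same $(r,x)$ with the same $W$. On $\{T_b\le s\}$ we have $Y^a_{T_b}=Y^a_{T_b}-Y^b_{T_b}\le d$, where $d=2|c|\beta e^{\theta T_b}$. Since $M_a$ is increasing, $T_a>\sigma$ then forces $W-W_{T_b}>-d$ on $[T_b,\sigma]$. By the strong Markov property and the reflection principle, this has conditional probability at most $d/\sqrt{\sigma-T_b}$. Hence
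\[
H_b(s,r,x)-H_a(\sigma,r,x)\le\mathbb P[T_b\le s,\ T_a>\sigma]\le2|c|\beta\int_0^s\frac{e^{\theta\tau}}{\sqrt{\sigma-\tau}}\,\mathbb P[T_b\in\dd\tau].
\]
Integrate against $m_b$. By \eqref{eq:G}, the first term on the right of \eqref{eq:key} bounds $G_b(s)-\int H_a(\sigma,\cdot,\cdot)\,\dd m_b$. Next, $H_a(\sigma,\sigma,\Lambda)=0$ and $R_a(0)=R_b(0)=0$, so integration by parts and Lemma~\ref{lem:Lip} give
\[
\int H_a(\sigma,\cdot,\cdot)\,\dd m_b-G_a(\sigma)=\int_0^\sigma H_a(\sigma,r,\Lambda)\,\dd(R_b-R_a)(r)\le C\int_0^\sigma|R_a-R_b|\,\dd r\le\frac{C\varrho}\theta e^{\theta\sigma}.
\]
Adding the two bounds proves \eqref{eq:key}.

\smallskip
$(ii)$ \emph{The resets.} Take $s=\sigma$ in \eqref{eq:key}, use it also with $a$ and $b$ exchanged, and integrate in time. The singularity is integrable, so Tonelli's theorem gives
\[
\int_0^\sigma|G_a-G_b|\,\dd\tau\le C(\beta+\varrho/\theta)\,e^{\theta\sigma}.
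\]
For fixed $\sigma$ let $Q_a(\tau)=P_\epsilon(\Psi_a(\sigma)-\Psi_a(\tau))$, and define $Q_b$ likewise. Since $p_\epsilon$ is bounded on $[0,S/\nu_2]$, we have $|Q_a-Q_b|\le C\beta e^{\theta\sigma}$ and $|Q_a'|\le C$ on $[0,\sigma]$. Also $Q_a(\sigma)=0$. By \eqref{eq:R} and integration by parts,
\[
(R_a-R_b)(\sigma)=R_0(\Psi_a(\sigma))-R_0(\Psi_b(\sigma))+\int_0^\sigma(Q_a-Q_b)\,\dd G_b-\int_0^\sigma Q_a'\,(G_a-G_b)\,\dd\tau .
\]
Therefore $\varrho\le C(\beta+\varrho/\theta)$, and $\varrho\le2C\beta$ once $\theta\ge2C$.

\smallskip
$(iii)$ \emph{Counting only the spikes that have been served.} Write $\tG=\cB_\gamma G$ and fix $\sigma\le S$. Since $0\le\tG_b(\sigma)\le G_b(\sigma)$, there is $s\le\sigma$ with $G_b(s)=\tG_b(\sigma)$. By \eqref{eq:B},
\[
G_b(s)-G_b(\tau)\le\gamma(\sigma-\tau)\qquad\text{for }0\le\tau\le s .
\]
Thus $\mathbf 1_{[0,s]}\,\dd G_b$ gives each interval $(\tau,\sigma)$ no more mass than $\gamma$ times Lebesgue measure does. The integrand in \eqref{eq:key} is positive and increasing, so its superlevel sets are such intervals, up to an endpoint. Consequently,
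\[
\int_0^s\frac{e^{\theta\tau}}{\sqrt{\sigma-\tau}}\,\dd G_b(\tau)\le\gamma\int_0^\sigma\frac{e^{\theta\tau}}{\sqrt{\sigma-\tau}}\,\dd\tau\le\frac1{\lambda_2}\sqrt{\frac\pi\theta}\;e^{\theta\sigma}.
\]
With \eqref{eq:key} and $(ii)$, this shows that $\tG_b(\sigma)\le G_a(\sigma)+C\beta\theta^{-1/2}e^{\theta\sigma}$ for every $\sigma\le S$. For $\tau\le\sigma$ it follows that
\[
\tG_b(\sigma)\le\tG_b(\tau)+\gamma(\sigma-\tau)\le G_a(\tau)+\gamma(\sigma-\tau)+C\beta\theta^{-1/2}e^{\theta\sigma}.
\]
Take the infimum over $\tau$, then exchange $a$ and $b$. This gives $\|\tG_a-\tG_b\|\le C\beta/\sqrt\theta$, which is the claim by \eqref{eq:map}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By admissibility, $R_0$ has a finite Lipschitz constant $L$ on $[0,S/\nu_2]$, so $\beta\le(1+L)\|\Psi_a-\Psi_b\|$. We can therefore choose $\theta$ such that
\begin{equation}\label{eq:half}
\big\|\cG_\delta[\Psi_a]-\cG_\delta[\Psi_b]\big\|\le\tfrac12\|\Psi_a-\Psi_b\|\qquad\text{for all }\delta\ge0 .
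\end{equation}
The restrictions to $[0,S]$ of the elements of $\cI$ form a complete metric space, so $\cG_\delta$ has exactly one fixed point there. By uniqueness, these fixed points are consistent as $S$ varies. Thus each $\cG_\delta$, $\delta\ge0$, has exactly one fixed point in $\cI$. For $\delta=0$ it gives the unique solution of \eqref{eq:system}.

We return to the original time as in \cite{PT}. By \eqref{eq:Psi} and \eqref{eq:mass},
\[
\sigma\le\nu_2\Psi(\sigma)+\lambda_2G(\sigma)\le(\nu_2+\lambda_2/\epsilon)\Psi(\sigma)+\lambda_2,
\]
so $\Phi$ is finite. The jumps of $F$ are at most one by \eqref{eq:mass}. Since $\Psi$ is not constant on any right neighborhood of $\sigma=\Phi(t)$, the supremum in \eqref{eq:Psi} is attained at $\tau=\sigma$. This says that $\Phi(t)=\nu_2t+\lambda_2F(t)$. Finally, with $F(0^-)=0$, the measure $\dd F$ is the image of $\dd G$ under $\Psi$. Hence
\[
M(\Phi(t))=\nu_1t+\lambda_1F(t),\qquad R(\Phi(t))=R_0(t)+\int_{[0,t]}P_\epsilon(t-s)\,\dd F(s)=\int_0^tf*p_\epsilon .
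\]
Wherever $F$ is absolutely continuous, the substitution $\sigma=\Phi(t)$ therefore turns \eqref{eq:q} and \eqref{eq:G} into \eqref{eq:MV} with $\tf=f$.
\end{proof}

\section{Buffered solutions and their limit}\label{sec:buff}

In this section, we identify the buffer with the rate limiter $\cB_{1/\delta}$ and carry this identification through the time change. The resulting formulas are those of \cite{PT}. We write $F=\int_0^\cdot f$ and $\tF=\int_0^\cdot\tf$.

\begin{lemma}\label{lem:buffer}
For locally integrable $f,\tf\ge0$, the relations \eqref{eq:buffer} hold if and only if $\tF=\cB_{1/\delta}F$ and $E=F-\tF$.
\end{lemma}

\begin{proof}
Assume \eqref{eq:buffer}. Then $E'=f-\tf$, so $E=F-\tF$. Since $E'\ge0$ on $\{E<0\}$, we have $E\ge0$. Moreover $\tf\le1/\delta$, with equality on $\{E>0\}$. Lemma~\ref{lem:Sko} gives $\tF=\cB_{1/\delta}F$.

Conversely, let $\tF=\cB_{1/\delta}F$ and $E=F-\tF\ge0$. Almost everywhere on $\{E>0\}$ we have $\tf=1/\delta$ and $B=1$. Almost everywhere on $\{E=0\}$ we have $E'=0$, so $f=\tf\le1/\delta$ and $B=0$. In both cases \eqref{eq:buffer} holds.
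\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
A buffered solution has $0\le\tf\le1/\delta$. The formulas $\Phi(t)=\nu_2t+\lambda_2\tF(t)$ and $\Psi=\Phi^{-1}$ put such rates $\tf$ in bijection with the clocks $\Psi\in\cI$ whose slopes are at least $\delta\gamma$. The fixed point of $\cG_\delta$ is one of these clocks.

Fix such a rate. Since $M(\Phi(t))=\nu_1t+\lambda_1\tF(t)$, the Green function of \eqref{eq:MV} is $\kappa(\Phi(t),y;\Phi(s),x)$. Set $G=F\circ\Psi$. The cumulative source in \eqref{eq:MV} is then $R\circ\Phi$, with $R$ given by \eqref{eq:R}, and the mass balance in \eqref{eq:MV} is \eqref{eq:G}. By Proposition~\ref{prop:linear}, problem \eqref{eq:MV} has the unique solution
\[
p(t,\cdot)=q[\Psi](\Phi(t),\cdot),\qquad F=G[\Psi]\circ\Phi .
\]
This $F$ is locally absolutely continuous, because $G[\Psi]$ is and $\Phi$ is increasing and Lipschitz.

It remains to impose \eqref{eq:buffer}. Set $\tG(\sigma)=\tF(\Psi(\sigma))=(\sigma-\nu_2\Psi(\sigma))/\lambda_2$. For $\sigma=\Phi(t)$,
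\[
G(\sigma)-\tG(\sigma)=F(t)-\tF(t),\qquad\gamma\sigma-\tG(\sigma)=\gamma\nu_2\delta\,\big(t/\delta-\tF(t)\big).
\]
So the characterization in Lemma~\ref{lem:Sko} is preserved by the time change, and
\[
\tF=\cB_{1/\delta}F\iff\tG=\cB_\gamma G\iff\Psi=\cG_\delta[\Psi].
\]
By Lemma~\ref{lem:buffer}, the buffered problem has exactly one solution, and $\Psi_\delta$ is the fixed point of $\cG_\delta$.

Now let $\Psi$ be the fixed point of $\cG_0$. By \eqref{eq:map}, $0\le\cG_\delta[\Psi]-\cG_0[\Psi]\le\delta S/\lambda_2$ on $[0,S]$. With \eqref{eq:half} this gives $\|\Psi_\delta-\Psi\|\le\frac12\|\Psi_\delta-\Psi\|+\delta S/\lambda_2$. The theorem follows with $C_S=2Se^{\theta S}/\lambda_2$.
\end{proof}

\section{A complementary result on the reset rate}\label{sec:comp}

In this section, we show that Theorem~\ref{th:main} fails if admissibility is replaced by the conditions listed in \cite[Definitions~1.1 and~1.2]{PT}, with ``smooth'' read only as $C^\infty$. Prescribing a flux by a Gevrey function, as we do in step $(i)$, is an idea from motion planning for the heat equation \cite{LMR}.

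\begin{proposition}\label{prop:example}
Let $\lambda_1=\lambda_2=\nu_1=\nu_2=\epsilon=1$ and $\Lambda=1/4$. There are a $C^\infty$ density $p_\epsilon$ with finite moments of all orders and an initial condition, with $f_0((t,0])=O(|t|)$ and with a density satisfying $p_0(0)=0$ and $p_0'(0)<2$, for which \eqref{eq:system} has two global solutions.
\end{proposition}

\begin{proof}
Here $M(\sigma)=\sigma$. Write $h(s)$ and $H(s)$ for the density and distribution function of the passage time from $\Lambda$. This inverse Gaussian law has mean $\Lambda$ and characteristic function $\hat h(\xi)=\exp(\Lambda-\Lambda\sqrt{1-2i\xi})$. As $u\downarrow0$, $H(u)\asymp\sqrt u\,e^{-\Lambda^2/(2u)}$.

\smallskip
$(i)$ \emph{Reaching the critical flux.} Let $\sigma_*=1/10$. Let $\psi(s)$ be a small positive multiple of $\exp(-(\sigma_*-s)^{-2}-(\sigma_*+s)^{-2})$ for $|s|<\sigma_*$, and zero elsewhere. It is a compactly supported Gevrey function of order $3/2$, so $|\hat\psi(\xi)|\le Ce^{-|\xi|^{2/3}/C}$ \cite[Chapter~1]{Rod}. Since $|1/\hat h(\xi)|\le e^{\Lambda\sqrt{2|\xi|}}$, Fourier inversion gives a smooth $j:\RR\to[1/2,3/2]$ with $h*j=1-\psi$. Set
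\[
p_0(x)=\int_{-\infty}^0\kappa(0,x;r,\Lambda)\,j(r)\,\dd r,\qquad J(\sigma)=\int_0^\sigma j,\qquad\Psi_*(\sigma)=\int_0^\sigma\psi,\qquad t_*=\Psi_*(\sigma_*).
\]
The mass of $p_0$ is at most $3/8$. By \eqref{eq:bridge} and dominated convergence, $p_0(0)=0$ and $p_0'(0)=2(1-\psi(0))<2$. For $\sigma\le1$ we have $R=R_0\circ\Psi$, so \eqref{eq:G} and the Markov property give
\begin{equation}\label{eq:ex}
\sigma-G[\Psi](\sigma)=\Psi_*(\sigma)+\int_0^\sigma h(\sigma-r)\big(J(r)-R_0(\Psi(r))\big)\,\dd r .
\end{equation}

\smallskip
$(ii)$ \emph{Choice of the history.} The function $a(u)=\int_0^uh(u-v)\big(J(\sigma_*+v)-J(\sigma_*)\big)\,\dd v$ is increasing, and $a(u)\asymp\int_0^uH\asymp u^2H(u)$ as $u\downarrow0$. Set $u_{n+1}=u_n^2$ and $t_n=a(u_n/2)$ for $n\ge1$, and $t_0=\infty$. We take $u_1$ so small that the asymptotic comparisons below hold for all $n\ge1$. Let $\rho$ be nondecreasing and smooth on $(0,\infty)$, with $\rho(0)=0$ and $\rho=u_n^{5/8}$ on $[2t_n,t_{n-1}]$. We prescribe $R_0$ on $[0,1]$ by
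\[
R_0(\Psi_*(\sigma))=J(\sigma)\quad(0\le\sigma\le\sigma_*),\qquad R_0(t_*+y)=J(\sigma_*)+\rho(y)\quad(y\ge0).
\]
This function is continuous, nondecreasing, smooth away from $t_*$, constant near $1$ and less than $1/5$. Using cutoffs that shrink to $t_*$, write $R_0'=\sum_{k\ge1}\varphi_k$ a.e.\ on $[0,1]$, with $0\le\varphi_k\in C_c^\infty(-1,1)$ and $\int\varphi_k\le4^{-k}$. The prescription is realized by
\[
p_\epsilon=\chi+\sum_{k\ge1}\varphi_k(\cdot-4k),\qquad f_0=\alpha\,\delta_{-1}+\sum_{k\ge1}\delta_{-4k},
\]
where $0\le\chi\in C_c^\infty(2,3)$ makes $p_\epsilon$ a probability density. Since $\sum_k(1-P_\epsilon(4k))\le4/9<5/8$, some $\alpha>0$ gives \eqref{eq:norm}.

\smallskip
$(iii)$ \emph{Two invariant sets.} Suppose that $\Psi=\Psi_*$ on $[0,\sigma_*]$. By \eqref{eq:ex}, the same is true of $\cG_0[\Psi]$. In terms of $y(s)=\Psi(\sigma_*+s)-t_*$, the map $\cG_0$ reads
\[
y\mapsto\bar y,\qquad\bar y(s)=\sup_{0\le u\le s}\big(a(u)-I(u)\big),\qquad I(u)=\int_0^uh(u-v)\rho(y(v))\,\dd v,
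\]
for $s\le9/10$. Call $y$ \emph{early at $n$} if $y(u_n)\ge2t_n$, and \emph{late at $n$} if $y(u_n^{3/4})\le t_n$.

Suppose $y$ is early at $n+1$. For $u_n/2\le u\le u_n^{3/4}$ we have $I(u)\ge u_n^{5/4}H(u-u_n^2)\asymp u_n^{5/4}H(u)$, which exceeds $a(u)=O(u_n^{3/2}H(u))$. For smaller $u$ we have $a(u)\le t_n$. So $\bar y$ is late at $n$.

Suppose $y$ is late at $n+1$. Then $I(u_n)\le u_n^{5/2}H(u_n)+H(u_n-u_n^{3/2})=o(a(u_n))$. Hence $\bar y(u_n)\ge a(u_n)/2\ge2t_n$, and $\bar y$ is early at $n$.

For $i\in\{0,1\}$, let $\mathcal K_i$ be the set of $\Psi\in\cI$ that equal $\Psi_*$ on $[0,\sigma_*]$ and for which $y$ is early at all $n\equiv i\pmod 2$ and late at all other $n$. These sets are disjoint, convex, compact for locally uniform convergence, and invariant under $\cG_0$. They are nonempty: let $y$ rise linearly to $2t_n$ on $[u_n/2,u_n]$ for each $n\equiv i$, and stay constant elsewhere. Since $R_0$ is continuous, Proposition~\ref{prop:contract} shows that $\cG_0$ is continuous. The Schauder--Tychonoff theorem gives a fixed point in each $\mathcal K_i$.
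\end{proof}

\section{Proofs of the first-passage lemmas}\label{sec:proofs}

The process $Y+M$ is a Brownian motion absorbed on the graph of $M$. Both lemmas follow by comparing this graph with a straight line, a standard device (see, e.g., \cite{DB}).

\begin{proof}[Proof of Lemma~\ref{lem:flux}]
Let $s=\sigma-r>0$. On $[r,\sigma]$ the graph of $M$ lies above the line $\tau\mapsto M(\sigma)-\bar\mu(\sigma-\tau)$. The Brownian bridge from $x+M(r)$ to $y+M(\sigma)$ starts at a distance $d\le x+\bar\mu s$ from this line, and avoids it with probability $1-e^{-2yd/s}\le2yd/s$. Hence
\begin{equation}\label{eq:bridge}
\frac{\kappa(\sigma,y;r,x)}{2y}\le\frac{x+\bar\mu s}{\sqrt{2\pi s^3}}\exp\Big(-\frac{(y-x+M(\sigma)-M(r))^2}{2s}\Big).
\end{equation}
For fixed $\sigma>0$, the right side is bounded uniformly over $0<y\le\Lambda/2$ and over all $(r,x)$ with $r=0$ or $x=\Lambda$. Dominated convergence gives $q(\sigma,y)/(2y)\to\int h(\sigma,\cdot,\cdot)\,\dd m$ as $y\downarrow0$. Integrating in $\sigma$ gives the first equality in \eqref{eq:G}. The second follows from $\int\kappa\,\dd y=1-H$ for $r<\sigma$.
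\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Lip}]
Fix $r_0\le\sigma$. For $\tau\ge r_0$, the line $\ell(\tau)=M(r_0)+\Lambda/2+\bar\mu(\tau-r_0)$ lies above the graph of $M$. Let $r_0\le r\le\min(\sigma,r_0+\Lambda/(4\bar\mu))$. A Brownian motion started from $\Lambda+M(r)$ at time $r$ is above the line by
\[
d(r)=\Lambda+M(r)-\ell(r)\in[\Lambda/4,\Lambda/2],
\]
so it meets the line before it is absorbed. By the strong Markov property at that meeting time,
\[
H(\sigma,r,\Lambda)=\int_{r_0}^\sigma k\big(\tau-r,d(r)\big)\,H\big(\sigma,\tau,\ell(\tau)-M(\tau)\big)\,\dd\tau,\qquad
k(s,d)=\frac{d\,e^{-(d-\bar\mu s)^2/(2s)}}{\sqrt{2\pi s^3}}\,\mathbf 1_{\{s>0\}} .
\]
The second factor in the integral lies in $[0,1]$ and does not depend on $r$. The kernel $k$ is smooth on $\RR\times(0,\infty)$, hence Lipschitz on $[-S,S]\times[\Lambda/4,\Lambda/2]$, and $d$ is $\bar\mu$-Lipschitz. This gives a Lipschitz constant that depends only on $S$, $\Lambda$ and $\bar\mu$. Since $r_0$ was arbitrary, the lemma follows.
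\end{proof}

\begin{thebibliography}{99}

\bibitem{Bie} A. Bielecki. Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires. \emph{Bull. Acad. Polon. Sci. Cl. III} 4 (1956), 261--264.

\bibitem{CCP} M. J. C\'aceres, J. A. Carrillo and B. Perthame. Analysis of nonlinear noisy integrate \& fire neuron models: blow-up and steady states. \emph{J. Math. Neurosci.} 1 (2011), article 7.

\bibitem{DIRT} F. Delarue, J. Inglis, S. Rubenthaler and E. Tanr\'e. Particle systems with a singular mean-field self-excitation. Application to neuronal networks. \emph{Stochastic Process. Appl.} 125 (2015), 2451--2492.

\bibitem{DPSZ} X. Dou, B. Perthame, D. Salort and Z. Zhou. Noisy integrate-and-fire equation: continuation after blow-up. arXiv:2409.14749.

\bibitem{DTXZ} X. Dou, L. Tao, Z. Xue and Z. Zhou. Resolving the blow-up: a time-dilated numerical framework for multiple firing events in mean-field neuronal networks. arXiv:2603.18475.

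\bibitem{DZ} X. Dou and Z. Zhou. Dilating blow-up time: a generalized solution of the NNLIF neuron model and its global well-posedness. arXiv:2206.06972.

\bibitem{DB} A. N. Downes and K. Borovkov. First passage densities and boundary crossing probabilities for diffusion processes. arXiv:0708.3562.

\bibitem{HLS} B. Hambly, S. Ledger and A. S{\o}jmark. A McKean--Vlasov equation with positive feedback and blow-ups. \emph{Ann. Appl. Probab.} 29 (2019), 2338--2373. arXiv:1801.07703.

\bibitem{LMR} B. Laroche, P. Martin and P. Rouchon. Motion planning for the heat equation. \emph{Internat. J. Robust Nonlinear Control} 10 (2000), 629--643.

\bibitem{LT} J.-Y. Le Boudec and P. Thiran. \emph{Network Calculus}. Lecture Notes in Computer Science 2050, Springer, 2001.

\bibitem{Lee} J. Lee. First passage time densities through H\"older curves. \emph{ALEA Lat. Am. J. Probab. Math. Stat.} 15 (2018), 837--849. Theorem numbering as in arXiv:1607.04859.

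\bibitem{PT} N. Papadopoulos and T. Taillefumier. Physical blowups via buffered time change in a mean-field neural network. arXiv:2508.15961.

\bibitem{Rod} L. Rodino. \emph{Linear Partial Differential Operators in Gevrey Spaces}. World Scientific, 1993.

\bibitem{ST} L. Sadun and T. Taillefumier. Global solutions with infinitely many blowups in a mean-field neural network. arXiv:2205.08035.

\bibitem{Sko} A. V. Skorokhod. Stochastic equations for diffusion processes in a bounded region. \emph{Theory Probab. Appl.} 6 (1961), 264--274.

\bibitem{TW} T. Taillefumier and P. Whitman. Characterization of blowups via time change in a mean-field neural network. arXiv:2205.07155.

\end{thebibliography}

\end{document}
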